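# Relative Guarantees for Differentially Private Statistics That Survive Postprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling distribution of a private statistic $M(X)$ can be approximated by running the mechanism $M$ on an approximation $Y$ of the non-private statistic $X$. Wang, Kifer, Lee and Karwa bounded the Kolmogorov–Smirnov (KS) error of this method by a multiple of the non-private KS error $\delta$. A guarantee in that metric can be destroyed by postprocessing as simple as adding up coordinates.

We prove a relative guarantee in total variation, which no postprocessing can degrade, from the same KS assumption. It holds for a class of laws that includes sums of bounded independent records, samples drawn without replacement, and Gaussians. Let $k$ be the dimension and let $s$ be the smallest coordinate standard deviation, in units of the sensitivity. For fixed $k$, the factor multiplying $\delta$ has order $(1+\log(1/\delta)/\log s)^k$, which is optimal. For $\delta\ge s^{-A}$ and slowly growing $k$, it has order $k^{(A+1)/2}$, which is optimal up to logarithms. In fixed dimension, Gaussian noise with variance of order $\log(1/\delta)$ suffices. For count tables and rounded Gaussian approximations, no condition on the mechanism is needed.

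## 1. Introduction

An analyst who receives a differentially private statistic needs its sampling distribution to calibrate a test or a confidence interval. Wang et al. [2018] gave a general recipe for this: if the non-private statistic $X\in\mathbb R^k$ is approximated by $Y$, then approximate the release $M(X)$ by $M(Y)$. Their main result (their Theorem 5.2 and Corollary 5.3) is the *relative* guarantee
$$d_{KS}(M(X),M(Y))\le C_M\,d_{KS}(X,Y),\tag{1.1}$$
with $C_M=1$ for additive noise. It transfers every non-private rate of convergence, known or not, to the private setting. However, the release is seldom the final product.

**Example 1.1.** *Let $X$ be a table of counts, let $M$ add noise to each cell, and let $\phi$ compute a chi-squared statistic. The test depends on the law of $\phi(M(X))$. Inequality (1.1) controls the probabilities of orthants, while the acceptance region is an ellipsoid or a more complicated set.*

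Wang et al. [2018, Theorem 5.9] showed that summing coordinates can turn an arbitrarily small KS distance into distance 1. On the basis of simulations, they suggested that this behavior is atypical and that a stronger form of convergence holds for the statistics used in practice.

We prove a result of this kind. Suppose, for instance, that $X$ is a sum of independent records with sensitivity 1, that $Y$ is Gaussian with coordinate standard deviations at least $s$, and that $M$ adds Gaussian noise with variance at least $C\log s$. Then for every $\phi$,
$$d_V\big(\phi(M(X)),\phi(M(Y))\big)\le C\big(d_{KS}(X,Y)+s^{-A}\big).$$
Here $d_V$ is total variation distance, $A$ is arbitrary, and $C$ depends only on $A$, $k$ and the conditioning of the correlation matrix of $Y$. With $n$ records, $s$ typically has order $\sqrt n$, so the noise may be far smaller than the sampling error. Our contributions are the following.

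- We strengthen the conclusion of (1.1) to total variation while keeping KS distance on the right (Theorem 5.1). The variable $Y$ need not be Gaussian or match any moment of $X$.
- We specialize the result to Gaussian and Laplace noise, and show that any additive mechanism acquires the guarantee after extra noise of variance $O(k)$ per coordinate (Corollary 5.2). For count tables we cover all mechanisms without modification (Theorem 5.3).
- We give lower bounds on the factor multiplying $\delta$ and on the noise required (Theorem 5.4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 explains why $X$ and $Y$ must be restricted and introduces the class we use. The results are stated in Section 5 and applied in Section 6. Proofs are in Appendix A.

## 2. Related Work

The closest work is that of Wang et al. [2018], whose recipe unifies approximations used in private chi-squared testing [Gaboardi et al., 2016, Rogers and Kifer, 2017]. Their proof is an integration by parts of Koksma–Hlawka type (see Aistleitner and Dick [2015]). Later large-sample approximations for privatized data include those of Awan et al. [2024, 2026].

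A large literature gives *absolute* bounds for Gaussian approximation in terms of moments of the summands. Recent sharp results cover Wasserstein distance [Fang et al., 2026], convex sets and ellipsoids [Zhilova, 2026a,b]. They are complementary to ours, since they do not bound the error by the actual KS distance between two given laws.

Another line of work bounds total variation by a weak distance when the laws are smooth. Bobkov et al. [2015] treat Gaussian convolutions, and Bally et al. [2019] give general regularization lemmas. Both lose a power of the weak distance. Rásonyi [2024, Lemma 6.1] obtains $d_V\le C\,d_{FM}|\log d_{FM}|^{2k+1}$ for the Fortet–Mourier distance, assuming uniform exponential decay of the tails and the characteristic functions. That assumption fails for standardized lattice sums at the noise levels considered here. Our bound has no logarithmic loss when the error is polynomial in $s$.

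In the one-dimensional central limit theorem, the leading-term method [Hall, 1982, Heyde and Nakata, 1984] shows that several metrics have the same order, up to additive remainders. We borrow its principle that norms can be compared on an explicit approximation of the error. Our approximation is an Edgeworth-type expansion [Bhattacharya and Ranga Rao, 1976] of unbounded order. Diakonikolas et al. [2016] use a related truncation of Fourier transforms to compare Poisson multinomial laws through their low-order moments.

To control the expansion for dependent data, we use the zero-free method of Michelen and Sahasrabudhe [2019], as simplified by Eremenko and Fryntov [2021]. Lemma A.1 is their argument with explicit constants.

## 3. Notation and Background

### 3.1. Concepts in Privacy

A mechanism is a randomized map whose randomness is independent of its input. We scale statistics to have $L_2$ sensitivity at most 1. Adding $N(0,\sigma^2I)$ noise then gives $\rho$-zCDP with $\rho=1/(2\sigma^2)$ [Bun and Steinke, 2016]. Adding independent $\mathrm{Lap}(b)$ variables gives $\epsilon$-differential privacy when $b$ is the $L_1$ sensitivity divided by $\epsilon$ [Dwork et al., 2006]. Postprocessing preserves both guarantees.

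### 3.2. Other Notation

We write $|\cdot|$ for the Euclidean norm and $\gamma_\Sigma$ for the $N(0,\Sigma)$ density. The symbol $\preceq$ is the coordinatewise order on vectors and the semidefinite order on matrices. The constants $c,C$ may change from line to line.

For a finite signed measure or integrable function $\nu$, let $\|\nu\|_1$ be its total variation norm, and put
$$\|\nu\|_{KS}=\sup_t|\nu\{x\preceq t\}|,\qquad \hat\nu(t)=\int e^{it\cdot x}\,d\nu(x).$$
Thus $d_{KS}(X,Y)=\|P_X-P_Y\|_{KS}$ and $d_V(X,Y)=\frac12\|P_X-P_Y\|_1$. Restricting the supremum to $t\in\mathcal L$ defines $d_{KS(\mathcal L)}$. Taking marginals does not increase the KS norm, and $\|\nu*q\|_{KS}\le\|\nu\|_{KS}\|q\|_1$.

The inequality behind (1.1) follows from Fubini's theorem. For every finite signed measure $\lambda$,
$$\Big|\int\lambda\{y\succeq x\}\,d\nu(x)\Big|\le\|\nu\|_{KS}\|\lambda\|_1.\tag{3.1}$$

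Put $\omega=1/(8\sqrt k)$. An integrable or bounded continuous function is *band-limited* if its Fourier transform is supported in $[-\omega,\omega]^k$.

Let $s_1,\dots,s_k$ be the coordinate standard deviations of $Y$ and let $R$ be its correlation matrix. The parameters $s$ and $\kappa$ of $Y$ are given by
$$s=\min_j s_j,\qquad \kappa^{-1}I\preceq R\preceq\kappa I.$$

## 4. Desiderata for Relative Guarantees

A relative guarantee should survive postprocessing, and it should cover the usual sampling models.

### 4.1. Stability under Postprocessing

A bound that holds after every postprocessing is a bound in total variation. We also want its constant not to grow with the sample size. For arbitrary laws, these two requirements are incompatible.

**Example 4.1.** *Let $Y\sim N(0,s^2I)$ and $Z\sim N(0,\sigma^2I)$ with $\sigma\le s$. Let $X$ have density $(1+\sin(\xi\cdot x))\gamma_{s^2I}(x)$, where $\xi=(1,\dots,1)/\sigma$. Integration by parts in each coordinate gives $d_{KS}(X,Y)\le(\sigma/s)^k$. Evaluating characteristic functions at $\xi$ gives $d_V(X+Z,Y+Z)\ge e^{-k/2}/5$. For fixed $k$, the ratio is at least of order $(s/\sigma)^k$.*

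### 4.2. Generality

Some hypothesis on the laws is therefore necessary. We use the following one.

**Definition 4.2.** *A random vector $X$ is* regular *if $G_X(z)=Ee^{z\cdot X}$ exists for all $z\in\mathbb C^k$, has no zeros with $|\operatorname{Im}z|<\pi$, and satisfies $\log G_X(x)=O(e^{2|x|})$ on $\mathbb R^k$.*

The constant in the growth condition does not enter any of our bounds.

**Lemma 4.3.** *The following are regular:*

1. *a random vector whose support has diameter at most 1;*
2. *the total of a simple random sample, drawn without replacement from a finite population of vectors of diameter at most 1;*
3. *a Gaussian vector, or a vector of independent Poisson variables;*
4. *a finite sum of independent regular vectors.*

The proof is in Appendix A.1. In particular, the class contains all sums of independent records with sensitivity 1, whether or not they are identically distributed, and the totals of stratified samples.

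## 5. Guarantees for Approximating Distributions

### 5.1. Relative Guarantees in Total Variation

**Theorem 5.1.** *Let $X,Y$ be regular vectors in $\mathbb R^k$ with $s\ge2$, and let $d_{KS}(X,Y)\le\delta\le1$. Assume one of the following and define $\Gamma$ accordingly, with a sufficiently large constant $C\ge1$ that depends only on the indicated parameters.*

*(a) $\delta\ge\exp(-s^{1/40})$, and*
$$\Gamma=C(k,\kappa)\Big(1+\frac{\log(1/\delta)}{\log s}\Big)^k.$$

*(b) $A$ is a positive integer, $\delta\ge s^{-A}$, $k\le\min(s,1/\delta)^{1/(40A)}$, and*
$$\Gamma=C(A,\kappa)\,k^{(A+1)/2}.$$

*Then every integrable band-limited $q$ satisfies*
$$\|(P_X-P_Y)*q\|_1\le\Gamma\delta\,\|q\|_1.\tag{5.1}$$
*Moreover, let $M$ be any mechanism and $B$ any measurable set of outputs. Suppose that*
$$P(M(x)\in B)=u(x)+\lambda\{y\succeq x\}+w(x),$$
*where $u$ is bounded and band-limited and $\lambda$ is a finite signed measure. Then*
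$$|P(M(X)\in B)-P(M(Y)\in B)|\le\big(\Gamma\|u\|_\infty+\|\lambda\|_1\big)\delta+2\sup|w|.\tag{5.2}$$

The proof is in Appendix A.2.

Taking $B$ to be an orthant and $u=w=0$ recovers (1.1). The improvement is the term $u$. Inequality (3.1) charges a function for its total mixed variation, which can grow with the sample size or be infinite. In (5.2), the band-limited part is charged only for its supremum. Since $\delta$ is any upper bound on the KS distance, the theorem can still be applied when that distance is below the stated lower limits.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $Z$ be independent noise whose coordinates are i.i.d. with one of the following laws, where $C$ is an absolute constant:*

1. *$N(0,\sigma^2)$ with $\sigma^2\ge Ck\log(2k/\delta)$;*
2. *$\mathrm{Lap}(b)$ with $b\ge Ck/\sqrt\delta$;*
3. *the law with density proportional to $x^{-4}\sin^4(\omega x/4)$, whose variance is $768k$.*

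*Then every randomized map $\phi$ satisfies*
$$d_V(\phi(X+Z),\phi(Y+Z))\le4\Gamma\delta.$$

The proof is in Appendix A.3.

The third law depends on neither $\delta$ nor the sample size. An analyst can add it to the output of any additive mechanism, at any privacy level, and regard the original noise as part of $\phi$.

For count tables this step can be avoided by rounding the approximation. Let $[Y]$ be $Y$ rounded to the nearest point of $\mathbb Z^k$. Put $\mathcal L=(\mathbb Z+\frac12)^k$, so that $d_{KS(\mathcal L)}$ is the KS error after continuity correction.

**Theorem 5.3.** *Let $X$ consist of $k$ of the cell counts of independent records that take values in $k+1$ categories. Let $Y$ be Gaussian with $s\ge2$ and $\max_js_j\le e^s$. If $d_{KS(\mathcal L)}(X,Y)\le\delta$ and $\exp(-s^{1/40})\le\delta\le1$, then every mechanism $M$ satisfies*
$$d_V(M(X),M([Y]))\le C(k,\kappa)\Big(1+\frac{\log(1/\delta)}{\log s}\Big)^k\delta.$$

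The proof is in Appendix A.4.

### 5.2. Limits of the Guarantees

The factors in Theorem 5.1 are needed even for i.i.d. records and the Gaussian mechanism.

**Theorem 5.4.** *In parts 1 and 2, $Y\sim N(0,s^2I)$, the noise is $Z\sim N(0,\sigma^2I)$ with any $\sigma^2\le s$, and $X$ is a sum of i.i.d. vectors supported in a ball of diameter 1.*

1. *Fix $k$. For all large $s$ and all $\delta\in[\exp(-s^{1/40}),s^{-60k}]$, there is such an $X$ with $d_{KS}(X,Y)\le\delta$ and*
$$d_V(X+Z,Y+Z)\ge c(k)\Big(\frac{\log(1/\delta)}{\log s}\Big)^k\delta.$$
2. *Fix integers $A\ge1$ and $k\ge A+1$. For all large $s$, there are $\delta\in[s^{-A},s^{-1/2}]$ and such an $X$ with $d_{KS}(X,Y)\le\delta$ and*
$$d_V(X+Z,Y+Z)\ge c(A)\,(k/\log k)^{(A+1)/2}\,\delta.$$
3. *Let $X\sim\mathrm{Binomial}(n,\frac12)$, $Y\sim N(\frac n2,\frac n4)$ and $\delta=3/\sqrt n\ge d_{KS}(X,Y)$. As $n\to\infty$, the bound $d_V(X+Z,Y+Z)=O(\delta)$ requires $\sigma^2=\Omega(\log(1/\delta))$ for Gaussian noise and $b=\Omega(\delta^{-1/2})$ for Laplace noise.*

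The proof is in Appendix A.5.

## 6. Applications

### 6.1. Chi-squared Tests with Input Perturbation

We return to Example 1.1. Here the additive term disappears, and the constant is uniform in the cell probabilities.

**Corollary 6.1.** *Let $\mathbf T$ be $\mathrm{Multinomial}(n,\theta)$ on $k+1$ cells of positive probability, and let $\mathbf T'$ be Gaussian with the same mean and covariance. Let $Z\sim N(0,I/\rho)$, where $1/\rho\ge C(k)\log(2n)$. Then every randomized map $\phi$ satisfies*
$$d_V(\phi(\mathbf T+Z),\phi(\mathbf T'+Z))\le C(k)\,d_{KS}(\mathbf T,\mathbf T').$$

*Proof.* Label a most probable cell 0, and delete it from $\mathbf T,\mathbf T'$ to obtain $X,Y$. The vectors $X/\sqrt2$ and $Y/\sqrt2$ are regular. Let $s,\kappa$ refer to the latter.

By Cauchy–Schwarz, $\operatorname{Cov}(Y)$ lies between $\theta_0$ times and 1 times $n\operatorname{diag}(\theta_1,\dots,\theta_k)$. Since $\theta_0\ge1/(k+1)$ and $\theta_j\le\frac12$ for $j\ge1$, we may take $\kappa=k+1$.

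By Chebyshev's inequality, some coordinate of $X$ has an atom of mass at least $c/(1+s)$. Hence $\delta:=d_{KS}(X,Y)\ge c/(1+s)$. The claim is trivial for bounded $s$. For large $s$, case (a) applies with $\Gamma\le C(k)$ and $\log(1/\delta)\le C\log(2n)$.

Finally, $\mathbf T=\Pi X+ne_0$ and $\mathbf T'=\Pi Y+ne_0$ for a matrix $\Pi$ with $\Pi\Pi^\top\preceq(k+1)I$. So $Z$ is distributed as $\Pi Z'$ plus an independent Gaussian, where $Z'\sim N(0,I/((k+1)\rho))$. The two noisy tables are therefore the same postprocessing of $X+Z'$ and $Y+Z'$. Apply Corollary 5.2 and use $\delta\le d_{KS}(\mathbf T,\mathbf T')$. □

The map $\phi$ can be the goodness-of-fit statistic or the independence statistic. It can also be an entire test that estimates $\theta$ from the noisy table and simulates its own critical value. In that case the corollary reduces the analysis of the test to the Gaussian model, where its calibration must still be checked. For less noise, or for Laplace noise, Theorem 5.3 applies to the rounded approximation.

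### 6.2. Survey Totals with $\epsilon$-Differential Privacy

Let $X$ be a vector of totals from a stratified sample, released by the Laplace mechanism $M$ at any $\epsilon$. Let $Y$ be a Gaussian approximation, or the total under sampling with replacement. Both are regular by Lemma 4.3. If the analyst adds the noise $Z$ of Corollary 5.2(3), then for every $A$,
$$d_V(M(X)+Z,M(Y)+Z)\le C(k,\kappa,A)\big(d_{KS}(X,Y)+s^{-A}\big).$$
Thus every polynomial KS rate for the non-private totals also holds for ratio estimators, studentized statistics and confidence regions computed from this release.

## 7. Conclusions

For regular statistics, a small amount of smoothing turns a KS guarantee into a total variation guarantee. We determined the optimal order of the resulting factor in fixed dimension, and its optimal power of $k$ in growing dimension.

The numerical constants and the exponent $1/40$ have not been optimized, so the results describe rates and are not practical error bars. Without postprocessing, the constant 1 in (1.1) remains better for additive noise and needs no regularity. We leave open the logarithmic gap in growing dimension and the best dependence of the noise levels on $k$.

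## Appendix A. Proofs

For $I\subseteq\{1,\dots,k\}$, write $\partial^I=\prod_{j\in I}\partial_j$. We use four standard facts.

**(F1)** For $0<a<b$, let $V_{a,b}$ be the de la Vallée Poussin kernel on $\mathbb R$. Its transform is 1 on $[-a,a]$, is 0 outside $[-b,b]$, and is linear in between. Writing this trapezoid as a convolution of two indicators, Cauchy–Schwarz and Plancherel give $\|V_{a,b}\|_1\le\sqrt{(b+a)/(b-a)}$.

**(F2)** (Bernstein's inequality.) If $f\in L^1$ and $\hat f$ is supported in $[-T,T]^k$, then $\|\partial^\alpha f\|_1\le T^{|\alpha|}\|f\|_1$.

**(F3)** For $f\in L^1$, we have $\|f\|_1\le\max_I\|\partial^I\hat f\|_2$, with weak derivatives. This follows from Cauchy–Schwarz with weight $\prod_j(1+x_j^2)$ and Plancherel.

**(F4)** For a real polynomial $p=\sum p_\alpha z^\alpha$ of degree at most $d$, put $\|p\|_F^2=\sum\alpha!\,p_\alpha^2$. For $0<\tau\le1$, the ratio $f=(p(-\nabla)\gamma_{\tau I})/\gamma_{\tau I}$ is a polynomial of degree at most $d$. In norms taken with respect to $\gamma_{\tau I}$, Hermite orthogonality gives $\|f\|_2\le\tau^{-d/2}\|p\|_F$, with equality when $\tau=1$. Hypercontractivity [Janson, 1997, Chapter 5] gives $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. Taking $q=4$ and using Hölder's inequality gives $\|f\|_2\le3^d\|f\|_1$.

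### A.1. Proof of Lemma 4.3

Parts 3 and 4, and the growth conditions, are immediate. If $|\operatorname{Im}z|<\pi$ and $x$ ranges over a set of diameter at most 1, then the numbers $e^{z\cdot x}$ lie in an open half-plane bounded by a line through 0. Their average is nonzero, which proves part 1.

For part 2, let the population be $x_1,\dots,x_N$, let the sample size be $n$, and put $w_i=e^{z\cdot x_i}$. Then $G_X(z)$ is a positive multiple of the $(N-n)$th derivative of $\prod_i(\tau+w_i)$ at $\tau=0$. By the Gauss–Lucas theorem, the zeros of this derivative lie in the convex hull of the points $-w_i$, which omits 0. □

### A.2. Proof of Theorem 5.1

We show that the low-frequency part of $P_X-P_Y$ is close to a Gaussian density times a polynomial of low degree. We then compare the two norms on such functions.

The first lemma combines the reflection argument of Michelen and Sahasrabudhe [2019] and Eremenko and Fryntov [2021] with the classical Dieudonné–Rogosinski coefficient estimate.

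**Lemma A.1.** *Let $X$ be regular, let $K=\log G_X$ on $\{|\operatorname{Im}z|<\pi\}$, and let $x,v\in\mathbb R^k$. The Taylor coefficients $g_j$ of $g(w)=K(x+wv)$ satisfy*
$$|g_j|\le|v|^{j-2}\,v^\top\nabla^2K(x)v\qquad(j\ge2).$$
*Also, for real $t$ with $|t|\le\frac12$,*
$$|G_X(x+it)|\le G_X(x)\exp\big(-t^\top\nabla^2K(x)t/6\big).$$

*Proof.* We may take $|v|=1$. The function $h=\operatorname{Re}g$ is harmonic on $|\operatorname{Im}w|<\pi$ and satisfies $h(a+ib)\le h(a)$. On the real axis, $|h(a)|=O(e^{2|a|})$. Apply Harnack's inequality on the disc $|w-a|<\pi$ to the positive function $Ce^{2|a|}-h$. It gives $|h(a+ib)|=O(e^{2|a|})$ on each narrower strip.

Fix $0<\beta<\pi/2$. On the strip $0\le b\le\beta$, the harmonic function
$$h(a+ib)-h(a+i(2\beta-b))$$
is nonnegative at $b=0$ and zero at $b=\beta$. Since $2<\pi/\beta$, the Phragmén–Lindelöf principle shows that it is nonnegative throughout. Differentiating at $b=\beta$ gives $\partial_bh(a+i\beta)\le0$. That is, $\operatorname{Im}g'(a+i\beta)\ge0$.

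The coefficients $g_j$ are real, so
$$(j+1)g_{j+1}=\frac2\pi\int_0^\pi\operatorname{Im}g'(e^{i\theta})\sin(j\theta)\,d\theta\qquad(j\ge1).$$
Since $|\sin j\theta|\le j\sin\theta$, we get $(j+1)|g_{j+1}|\le jg''(0)$. This proves the first claim. The second follows because, for $|b|\le\frac12$,
$$h(ib)-h(0)\le g''(0)\Big(-\frac{b^2}2+\frac{b^4}{1-b^2}\Big)\le-\frac{g''(0)b^2}6.\qquad\square$$

**Lemma A.2.** *Let $\kappa^{-1}I\preceq R\preceq\kappa I$, and let $Q$ be $\gamma_R$ times a real polynomial of degree at most $m$, where $m\ge1$. With constants depending only on $k$ and $\kappa$,*
$$\|\partial_jQ\|_2\le C\sqrt m\,\|Q\|_2,\qquad\|Q\|_1\le Cm^{k/4}\|Q\|_2,\qquad\|Q\|_1\le Cm^k\|Q\|_{KS}.$$

*Proof.* For the first two claims, a linear change of variables reduces to $R=I$. Then $Q$ is a combination of eigenfunctions of the operator $|x|^2-\sum_j\partial_j^2$ with eigenvalues at most $2m+k$. Hence $\|x_jQ\|_2$ and $\|\partial_jQ\|_2$ are at most $\sqrt{2m+k}\,\|Q\|_2$. Both operations raise the degree by at most one, so this estimate can be iterated. It gives
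$$\|Q\|_1\le\|(m+|x|^2)^{-k/2}\|_2\,\|(m+|x|^2)^{k/2}Q\|_2\le Cm^{-k/4}m^{k/2}\|Q\|_2.$$

For the last claim, write $Q(x)=(-1)^k\int_{y\succeq x}\partial_1\cdots\partial_kQ(y)\,dy$. By (3.1) and the first two claims,
$$\|Q\|_2^2\le\|Q\|_{KS}\|\partial_1\cdots\partial_kQ\|_1\le Cm^{3k/4}\|Q\|_{KS}\|Q\|_2.$$
Divide by $\|Q\|_2$ and apply the second claim again. □

Put $D=P_X-P_Y$, $L=\log(1/\delta)$ and $V=V_{2\omega,3\omega}^{\otimes k}$. We pass to *standardized coordinates* $x\mapsto S^{-1}(x-EY)$, where $S=\operatorname{diag}(s_j)$. This preserves both norms. We keep the names $D$ and $V$, so that now $\hat V(t)=\prod_j\hat V_{2\omega,3\omega}(t_j/s_j)$.

**Proposition A.3.** *There is an absolute constant $C_0$ with the following property. Let $X,Y$ be regular, let $0<\delta<1$, and suppose that*
$$(C_0\kappa(k+L))^{30}\le r\le\min\big(s,\,1/\delta,\,1/d_{KS}(X,Y)\big).\tag{A.1}$$
*Put $m=\lceil10L/\log r\rceil$. Then there is a real polynomial $p$ of degree at most $m$ such that $Q=p(-\nabla)\gamma_R$ satisfies*
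$$\|D*V-Q\|_1\le5\delta,\qquad\|Q\|_{KS}\le2\|D\|_{KS}+3\delta.$$

*Proof.* All constants in this proof are absolute, and $C_0$ is chosen last. Let $W$ be the standardized version of either $X$ or $Y$.

*Step 1: the first two moments.* We show that
$$|EW_i|+|\operatorname{Cov}(W)_{ij}-R_{ij}|\le Cr^{-1/2}.\tag{A.2}$$
Chebyshev's inequality for $Y$ and the KS bound give $P(|W_i|\ge a)\le a^{-2}+2/r$. Let $v=\operatorname{Var}W_i$. By Lemma A.1, the fourth cumulant of $W_i$ is at most $24v/s_i^2\le24v$.

Suppose $v\ge1$, and let $W_i'$ be an independent copy of $W_i$. Then $W_i-W_i'$ has second moment $2v$ and fourth moment at most $60v^2$. The Paley–Zygmund inequality gives
$$\tfrac1{60}\le P(|W_i-W_i'|\ge\sqrt v)\le 8/v+4/r.$$
Thus $v\le C$ in all cases. The events $|W_i|\le2$ and $|W_i-EW_i|\le2\sqrt v$ each have probability above $\frac12$, so $|EW_i|\le C$. It follows that $EW_i^4\le C$.

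For $a\ge1$, the clipping function $\tau(x)=\max(-a,\min(x,a))$ equals $a-\int_{-a}^a1\{x\le y\}\,dy$. Hence $E\tau(W_i)$ and $E\tau(W_i)\tau(W_j)$ change by at most $2a/r$ and $8a^2/r$ when $X$ is replaced by $Y$. By the fourth moment bound, removing the clipping costs at most $C/a^2$. Taking $a=r^{1/4}$ proves (A.2). In particular, $\operatorname{Cov}(W)\preceq2\kappa I$.

*Step 2: the generating function near zero.* Let $K_j$ be the homogeneous part of degree $j$ of $\log G_W$. By Lemma A.1,
$$|K_j(y)|\le2\kappa s^{2-j}|y|^j\qquad(y\in\mathbb R^k,\ j\ge3).\tag{A.3}$$
By polarization, the associated symmetric $j$-linear form has norm at most $2\kappa e^js^{2-j}$. Splitting $z\in\mathbb C^k$ into real and imaginary parts then gives $|K_j(z)|\le2\kappa s^2(4|z|/s)^j$.

Put $\zeta=r^{1/5}$ and $\psi(z)=\log G_W(z)-z^\top Rz/2$. On the polydisc $\|z\|_\infty\le\zeta$ we have $|z|\le s/8$. By (A.1) and (A.2), on this polydisc
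$$|\psi(z)|\le Ck^2\zeta^2r^{-1/2}+C\kappa k^{3/2}\zeta^3/s\le1.$$
Cauchy's estimates now give
$$G_W(z)=e^{z^\top Rz/2}\sum_\alpha a_\alpha z^\alpha,\qquad a_0=1,\quad|a_\alpha|\le e\,\zeta^{-|\alpha|}.\tag{A.4}$$
For real $x$ with $\|x\|_\infty\le1$, they also give $\|\nabla^2\psi(x)\|_{\mathrm{op}}\le8/\zeta^2$. Therefore
$$\nabla^2\log G_W(x)\succeq I/(2\kappa).\tag{A.5}$$
Define $p(z)=\sum_{|\alpha|\le m}(a^X_\alpha-a^Y_\alpha)z^\alpha$. Then $\hat Q(t)=p(it)e^{-t^\top Rt/2}$.

*Step 3: removing the larger frequencies.* We claim that for complex $w$ with $\|w\|_\infty\le1$,
$$|\hat\nu(t+w)|\le\exp\big(C\kappa k-|t|^2/(24\kappa)\big)\tag{A.6}$$
in two cases: $\nu=P_W$ with $t\in\operatorname{supp}\hat V$, and $\nu=Q$ with any real $t$.

In the first case, $|S^{-1}(t+\operatorname{Re}w)|\le\frac38+\sqrt k/s\le\frac12$. Apply the second part of Lemma A.1 together with (A.5), the bound $G_W(-\operatorname{Im}w)\le e^{1+\kappa k/2}$, and $|t+\operatorname{Re}w|^2\ge|t|^2/2-k$.

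In the second case, (A.4) and $m\le\zeta$ give
$$|p(z)|\le2e(1+\|z\|_1/\zeta)^m\le2e^{1+\|z\|_1}.$$
The Gaussian factor has modulus at most $\exp(\kappa k-|t|^2/(4\kappa))$, and $\|t\|_1\le|t|^2/(8\kappa)+2\kappa k$. This proves (A.6). By Cauchy's estimates, the same bound holds for every $\partial^I\hat\nu(t)$.

Let $T=C_1\kappa(k+L)$ and $J=V_{T,(2k+1)T}^{\otimes k}$. By (F1), $\|J\|_1\le(1+1/k)^{k/2}<2$. If $C_0$ is large in terms of $C_1$, then $3k^2T\le r^{1/10}/2$, and $\hat V=1$ on the support of $\hat J$.

The functions $\hat V-\hat J$ and $1-\hat J$ vanish on $[-T,T]^k$, and all their derivatives $\partial^I$ are bounded by 2. By (F3), Leibniz's rule and (A.6), both $\|P_W*(V-J)\|_1$ and $\|Q-Q*J\|_1$ are at most
$$2^{k+1}e^{C\kappa k}\Big(\int_{|t|\ge T}e^{-|t|^2/(12\kappa)}dt\Big)^{1/2}\le2^{k+1}e^{C\kappa k}(24\pi\kappa)^{k/4}e^{-T^2/(48\kappa)}.$$
This is at most $\delta$ when $C_1$ is a large absolute constant.

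*Step 4: truncation.* By (A.4),
$$P_W*J=\sum_\alpha a_\alpha\,\gamma_R*(-\partial)^\alpha J.$$
The series converges in $L^1$, because (F2) bounds the term indexed by $\alpha$ by $2e(3kT/\zeta)^{|\alpha|}$. There are at most $k^j$ indices of degree $j$. Since $m\ge10$, the terms with $|\alpha|>m$ have total norm at most
$$2e\sum_{j>m}(3k^2T/\zeta)^j\le2e\,2^{-m}r^{-m/10}\le\delta.$$
Subtracting the expansions for $X$ and $Y$ gives $\|D*J-Q*J\|_1\le2\delta$. By Step 3, $\|D*J-Q\|_1\le3\delta$ and $\|D*V-Q\|_1\le5\delta$. The KS bound follows from $\|D*J\|_{KS}\le2\|D\|_{KS}$. □

*Proof of Theorem 5.1.* It suffices to prove
$$\|D*V\|_1\le\Gamma\delta.\tag{A.7}$$
Indeed, in the original coordinates $V$ is even and $\hat V=1$ on a neighborhood of $[-\omega,\omega]^k$. So $q=V*q$, which gives (5.1). Likewise $u=V*u$, so $|\int u\,dD|\le\|u\|_\infty\|D*V\|_1$. Together with (3.1) and $\|D\|_1\le2$, this gives (5.2).

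Put $r=\min(s,1/\delta)$. In either case of the theorem, (A.1) holds once $r$ exceeds a threshold depending only on the permitted parameters. Below that threshold, $k$ and $1/\delta$ are bounded in terms of those parameters, and (A.7) follows from $\|D*V\|_1\le2\cdot5^{k/2}$. Otherwise, Proposition A.3 gives
$$\|D*V\|_1\le\|Q\|_1+5\delta,\qquad\|Q\|_{KS}\le5\delta.$$

*Case (a).* Here $m\le11+10L/\log s$, and Lemma A.2 completes the proof.

*Case (b).* Constants now depend only on $A$ and $\kappa$. We have $L\le A\log r$, so $m\le10A$.

Each monomial of $p$ involves a set $I$ of at most $m$ coordinates. The marginal of $Q$ on $I$ has KS norm at most $5\delta$, and its Fourier transform is $p(it_I,0)e^{-t_I^\top R_{II}t_I/2}$. Lemma A.2 in dimension $|I|$ bounds its $L^1$ norm by $C\delta$. Hence $|p(it_I,0)|\le C\delta$ on $[-1,1]^I$. These polynomials form a space of bounded dimension, so
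$$|p_\alpha|\le C\delta\quad\text{for all }\alpha.\tag{A.8}$$
Thus the part of $p$ of degree at most $A+1$ has $F$-norm at most $Ck^{(A+1)/2}\delta$.

For higher degrees, compare $p$ with $\Delta=\psi^X-\psi^Y$. The coefficient of $z^\alpha$ in $\psi=\log\sum_\beta a_\beta z^\beta$ is $a_\alpha$ plus a linear combination of products of at least two coefficients $a_\beta$ with $0\ne\beta\preceq\alpha$. The number and weights of these products are bounded in terms of $|\alpha|$. By (A.4) and (A.8),
$$|p_\alpha-\Delta_\alpha|\le C\delta/\zeta\qquad(|\alpha|\le m).$$
These differences have total $F$-norm at most $Ck^{m/2}\delta/\zeta\le C\delta$, because $k^{5A}\le r^{1/8}$.

Let $A+2\le j\le m$, and let $\Delta_j$ be the homogeneous part of degree $j$. By (A.3) and polarization, its symmetric tensor has multilinear norm at most $Cs^{2-j}$. Fixing $j-1$ indices therefore leaves a vector of Euclidean norm at most $Cs^{2-j}$. Summing squares over the $k^{j-1}$ choices gives
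$$\|\Delta_j\|_F\le Ck^{(j-1)/2}s^{2-j}=Ck^{(A+1)/2}s^{-A}(\sqrt k/s)^{j-A-2}\le Ck^{(A+1)/2}\delta.$$
Hence $\|p\|_F\le Ck^{(A+1)/2}\delta$. Finally, $\gamma_R$ is the convolution of $\gamma_{I/\kappa}$ with a probability measure, so (F4) gives $\|Q\|_1\le\kappa^{m/2}\|p\|_F$. □

### A.3. Proof of Corollary 5.2

Randomized maps do not increase $d_V$, so we may omit $\phi$. In case 3 the density of $Z$ is band-limited, and (5.1) applies. The variance is $12/\omega^2=768k$, since $\int x^{-2}\sin^4x\,dx=\pi/2$ and $\int x^{-4}\sin^4x\,dx=2\pi/3$.

In the other cases, let $g$ be the density of one coordinate. Put $g_0=g*V_{\omega/2,\omega}$ and $\eta=\|g-g_0\|_1$. Rescale so that the band is $[-1,1]$. Then $\hat g(t)$ is $e^{-\beta^2t^2/2}$ with $\beta=\sigma\omega\ge1$, or $(1+\beta^2t^2)^{-1}$ with $\beta=b\omega\ge1$.

The function $\hat g-\hat g_0$ vanishes on $[-\frac12,\frac12]$. Elsewhere, it and its derivative are bounded by $2|\hat g|+|\hat g'|$. By (F3), $\eta\le Ce^{-\beta^2/16}$ in case 1 and $\eta\le C/\beta^2$ in case 2. The hypotheses therefore give $k\eta\le\delta$.

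It follows that $\|g^{\otimes k}-g_0^{\otimes k}\|_1\le(1+\eta)^k-1\le2\delta$ and $\|g_0^{\otimes k}\|_1\le3$. Applying (5.1) to $g_0^{\otimes k}$ gives $\|D*g^{\otimes k}\|_1\le3\Gamma\delta+4\delta$. □

### A.4. Proof of Theorem 5.3

Constants depend only on $k$ and $\kappa$. It suffices to bound the $L^1$ norm of $D'=P_X-P_{[Y]}$. Note that $\|D'\|_{KS}=d_{KS(\mathcal L)}(X,Y)\le\delta$. We may assume that $\min(s,1/\delta)$ is large, since otherwise $\delta\ge c$. After an integer translation, $\|EY\|_\infty\le1$.

*Low frequencies.* Let $U$ be uniform on $[-\frac12,\frac12]^k$ and independent of $Y$. Let $g$ be the density of $Y+U$. Then $P([Y]=y)=g(y)$ for $y\in\mathbb Z^k$, and Poisson summation gives
$$\hat P_{[Y]}(t)=\sum_{j\in\mathbb Z^k}\hat g(t+2\pi j).\tag{A.9}$$
Since $\max_js_j\le e^s$, we have
$$|\partial^I\hat g(t)|\le Ce^{2ks}(1+|t|)^ke^{-s^2|t|^2/(2\kappa)}.$$
On $[-\pi,\pi]^k$, the terms of (A.9) with $j\ne0$, and their derivatives $\partial^I$, therefore sum to at most $Ce^{-cs^2}$.

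In the original coordinates, define $V'$ by $\hat V'(t)=\prod_j\hat V_{2\omega,3\omega}(\sqrt2\,t_j)$. Put $D=P_X-P_{Y+U}$ and $f=D'*V'$. By (F3),
$$\|D*V'-f\|_1\le Ce^{-cs^2}\le C\delta.$$
In particular, $\|D*V'\|_{KS}\le C\delta$.

By Lemma 4.3, $X/\sqrt2$ and $(Y+U)/\sqrt2$ are regular. Adding $U$ does not increase the parameter $\kappa$. The distribution functions of $[Y]$ and $Y+U$ both lie between the shifts of that of $Y$ by $\pm(\frac12,\dots,\frac12)$, so $\|D\|_{KS}\le\delta+k/s$. Proposition A.3 thus applies with $r=c\min(s,1/\delta)$ and $m\le C(1+L/\log s)$. Its first conclusion and Lemma A.2 give
$$\|D*V'\|_1\le Cm^k(\|D*V'\|_{KS}+\delta).$$
Hence $\|f\|_1\le Cm^k\delta$.

*The remaining frequencies.* For $t\in[-\pi,\pi]^k$, put $y_j=|t_j|$, and set $t_0=y_0=0$ for the omitted category. The triangle inequality on the circle gives $\sin^2((t_a-t_b)/2)\ge(y_a-y_b)^2/\pi^2$.

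Let $\xi$ be the indicator vector of one record, and let $a,b$ be independent copies of its category. Then
$$|Ee^{it\cdot\xi}|^2=1-2E\sin^2\frac{t_a-t_b}2\le1-\frac4{\pi^2}\operatorname{Var}(y\cdot\xi).$$
By (A.5) at $x=0$, $\operatorname{Cov}(X)\succeq cs^2I$. Multiplying over the records gives $|\hat P_X(t)|\le e^{-cs^2|t|^2}$. With (A.9), this shows that $|\hat D'|\le Ce^{-cs^2}$ on the part of $[-\pi,\pi]^k$ where $\hat V'\ne1$. By Fourier inversion,
$$|D'(\{y\})-f(y)|\le Ce^{-cs^2}\qquad(y\in\mathbb Z^k).$$

*Summation.* Apply the inequality $|h(0)|\le\int_0^1(|h|+|h'|)$ in each coordinate, and then (F2). This gives
$$\sum_{y\in\mathbb Z^k}|f(y)|\le\sum_I\|\partial^If\|_1\le2^k\|f\|_1.$$
The box $\prod_j[-s_j/\sqrt\delta,s_j/\sqrt\delta]$ contains at most $(3e^s/\sqrt\delta)^k$ integer points. Its complement has probability at most $C\delta$ under $[Y]$ by Markov's inequality, and therefore also under $X$ by the KS bound. Since $L\le s^{1/40}$,
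$$\|D'\|_1\le2^k\|f\|_1+C(3e^s/\sqrt\delta)^ke^{-cs^2}+C\delta\le Cm^k\delta.\qquad\square$$

### A.5. Proof of Theorem 5.4

We first show that a small polynomial perturbation of a Gaussian is nearly the law of a sum of bounded i.i.d. records. Let $Z_0\sim N(0,I)$.

**Lemma A.4.** *Let $p$ be a real polynomial of degree at most $d$, where $d\ge2$, with $p(0)=0$. Put $Q=p(-\nabla)\gamma_I$. For $n\ge1$, $s>0$ and $q\ge2$, set*
$$a=n^{d/2-1}\|p\|_F,\qquad\beta=n\Big[(q^{d/2}a)^q+2P\big(|Z_0|>\tfrac{\sqrt n}{2s}\big)^{1/2}\Big].$$
*If $2^{d+1}ea\le1$ and $\beta\le\frac12$, then there is a probability measure $\mu$ on $\{|x|\le1/(2s)\}$ with*
$$\|\mu^{*n}-\gamma_I-Q\|_1\le2^{d+1}e^2\|p\|_F^2+4\beta.$$

*Proof.* Put $Q_\tau=p(-\nabla)\gamma_{\tau I}$ and
$$\nu=\gamma_{I/n}+Q_{1/n}/n=(1+f)\gamma_{I/n}.$$
This signed measure has total mass 1. Taking Fourier transforms shows that
$$\nu^{*n}=\gamma_I+Q+\sum_{j=2}^n\binom njn^{-j}(Q_{1/j})^{*j}.$$
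By (F4), $j!\ge(j/e)^j$ and $j\le2^{j-1}$, the $j$th term has norm at most
$$(ej^{d/2-1}\|p\|_F)^j\le e^2j^d\|p\|_F^2(ea)^{j-2}\le2^de^2\|p\|_F^2(2^dea)^{j-2}.$$
These bounds sum to at most $2^{d+1}e^2\|p\|_F^2$.

Now discard the negative part of $\nu$ and the part outside the ball. By (F4), $\|f\|_2\le a$ with respect to $\gamma_{I/n}$. Since $(1+f)^-\le|f|^q$, hypercontractivity and Cauchy–Schwarz bound the discarded norm by $\beta/n$. Normalizing what remains gives a probability measure $\mu$ with $\|\mu-\nu\|_1\le2\beta/n$. Therefore
$$\|\mu^{*n}-\nu^{*n}\|_1\le(1+2\beta/n)^n-1\le4\beta.\qquad\square$$

In parts 1 and 2, let $X$ be $s$ times a sum of $n$ independent draws from $\mu$. Its records lie in a ball of diameter 1. After dividing by $s$, the noise has variance $\tau^2=\sigma^2/s^2\le1/s$.

*Part 1.* Put $\ell=\lfloor L/(60k\log s)\rfloor\ge1$ and $N=2\ell+1$. Let $h$ be the Hermite function of order $\ell$, normalized in $L^2(\mathbb R)$. It satisfies $h''=(x^2-N)h$ and $\int x^2h^2=N/2$.

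The function $\mathcal E=(h')^2+(N-x^2)h^2$ has derivative $-2xh^2$ and vanishes at infinity. Hence
$$\mathcal E(x)\le\mathcal E(0)=\int|x|h^2\le\sqrt{N/2}.$$
At a maximum of $|h'|$ we have $(N-x^2)h=0$. Therefore $\|h''\|_{KS}=\|h'\|_\infty\le\sqrt{\mathcal E(0)}$.

On the interval $x^2\le3N/4$ we have $h^2\le4\mathcal E(0)/N$. By Markov's inequality, the integral of $h^2$ over this interval is at least $\frac13$. Thus
$$\|h''\|_1\ge\frac N4\cdot\frac13\sqrt{\frac N{4\mathcal E(0)}}=\frac{N^{3/2}}{24\sqrt{\mathcal E(0)}}.$$
It follows that $\|h''\|_1\ge(N/17)\|h''\|_{KS}$ and $\|h''\|_1\ge N^{5/4}/24$.

By Lemma A.2, $\|h''*\gamma_{\tau^2}-h''\|_1\le\tau\|h'''\|_1\le C\tau N^{7/4}$. Since $\tau\sqrt N\to0$ as $s\to\infty$, the noise reduces $\|h''\|_1$ by a factor of at most 2.

Let $Q$ be the positive multiple of $(h'')^{\otimes k}$ with $\|Q\|_{KS}=\delta/2$. Both norms are multiplicative over tensor products, so
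$$\|Q*\gamma_{\tau^2I}\|_1\ge(N/34)^k\,\delta/2.\tag{A.10}$$
Write $Q=p(-\nabla)\gamma_I$. Then $p(0)=\int Q=0$, and $p$ has degree $d=k(\ell+2)\le3k\ell$. By (F4) and Lemma A.2, $\|p\|_F\le C3^dd^k\delta$.

Take $n=\lceil s^3\rceil$ and $q=2$. For large $s$,
$$2^dn^{d/2}\|p\|_F\le s^{2d}\delta\le\delta^{9/10}.$$
So Lemma A.4 applies with error $O(\delta^{9/5}+s^3e^{-cs})$. This is $o(\delta)$, uniformly over the stated range of $\delta$. Hence $d_{KS}(X,Y)\le\delta$, and (A.10) gives the lower bound.

*Part 2.* Put $d=A+1$. Choose disjoint sets of coordinates $I_1,\dots,I_d$, each of size $\ell=\lfloor k/d\rfloor$, and let
$$p(z)=s^{-A}\prod_{i=1}^d\sum_{j\in I_i}z_j.$$
Then $\|p\|_F=s^{-A}\ell^{d/2}$. Independence of the blocks gives
$$\|Q*\gamma_{\tau^2I}\|_1=s^{-A}\Big(\frac{2\ell}{\pi(1+\tau^2)}\Big)^{d/2}\ge c(A)\,s^{-A}k^{d/2}.\tag{A.11}$$

Nazarov's inequality [Chernozhukov et al., 2017] states that the standard Gaussian distribution function $\Phi_\ell$ on $\mathbb R^\ell$ satisfies $\sum_j\partial_j\Phi_\ell\le2+\sqrt{2\log\ell}$. Thus $\|Q\|_{KS}\le\delta/2$ for
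$$\delta=2s^{-A}(2+\sqrt{2\log k})^d.$$

Take $n=\lceil s^{2+1/A}\rceil$ and $q=2A+8$. As $s\to\infty$ with $k$ fixed, we have $a=O(s^{-1/2})$ and $\sqrt n/s\ge s^{1/(2A)}$. Lemma A.4 therefore applies with error $O(s^{-2A}+s^{-A-1})=o(s^{-A})$. Hence $d_{KS}(X,Y)\le\delta$, and (A.11) gives the lower bound.

*Part 3.* The inequality $d_{KS}(X,Y)\le3/\sqrt n$ is the Berry–Esseen theorem. We have $\hat P_X(2\pi)=1$ and $|\hat P_Y(2\pi)|=e^{-\pi^2n/2}\le\frac12$, so
$$d_V(X+Z,Y+Z)\ge\tfrac14|Ee^{2\pi iZ}|.$$
The right side equals $\frac14e^{-2\pi^2\sigma^2}$ for Gaussian noise and $\frac14(1+4\pi^2b^2)^{-1}$ for Laplace noise. Requiring it to be $O(\delta)$ gives both claims. □
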